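# An Approximation Scheme for the Structured Total Least Squares Problem with Block Circulant Matrices in Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Ben-Tal showed that the structured total least squares (STLS) problem for a block circulant matrix with $N$ blocks splits into $N$ unstructured problems when the perturbation $(\Delta A,\Delta b)$ is measured in the Frobenius norm. We treat every unitarily invariant norm, with no genericity assumption, working in the closure of the feasible set. The objective no longer splits, but some optimal perturbation still consists of $N$ weighted total least squares solutions. One convex program comes within a factor $\sqrt2$ of the global optimum. For each fixed $\varepsilon>0$, the factor $1+\varepsilon$ is reached in polynomial time. For Schatten norms with $1\le p\le2$, the time is also polynomial in $1/\varepsilon$. In the spectral norm, both the block circulant and the elementary block circulant problem reduce to singular value decompositions and one scalar bisection. In contrast, high-accuracy solution is NP-hard for every rational Schatten exponent $2<p<\infty$.

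**Key words.** structured total least squares, block circulant matrices, unitarily invariant norms, approximation scheme

**AMS subject classifications.** 65F20, 15A60, 90C26, 68Q25

## 1. Introduction

When both sides of an overdetermined system $Ax\approx b$ are inexact, the total least squares (TLS) method looks for the smallest correction $(\Delta A,\Delta b)$ that makes the system consistent [10, 20]. The correction comes from one singular value decomposition (SVD). By Mirsky's theorem [14], it is the smallest in all unitarily invariant norms at once.

If $\Delta A$ must keep the structure of $A$, one obtains the structured TLS (STLS) problem. It is nonconvex and is usually attacked by local methods [13]. Beck and Ben-Tal [2] found global solutions for the *block circulant* (BC) and *elementary block circulant* (EBC) structures

$$\begin{pmatrix}A_0&A_1&\cdots&A_{N-1}\\A_{N-1}&A_0&\cdots&A_{N-2}\\\vdots&\vdots&&\vdots\\A_1&A_2&\cdots&A_0\end{pmatrix},\qquad\begin{pmatrix}A_0&A_1&\cdots&A_1\\A_1&A_0&\cdots&A_1\\\vdots&\vdots&&\vdots\\A_1&A_1&\cdots&A_0\end{pmatrix},$$

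which arise in multichannel estimation. Here the blocks are $m\times n$, with $m>n$ and $N\ge2$. Their algorithms use the discrete Fourier transform (DFT) and assume a singular value gap in each component.

Later global results include regularized STLS for simultaneously diagonalizable matrices [3], a semidefinite relaxation that is exact for small noise [8], and an Eckart–Young theorem over $*$-algebras [12]. Like [2], these concern sums of squares. Other unitarily invariant norms can have different minimizers in constrained nearness problems [15, 21]. We know of no earlier global method for the BC problem in those norms.

This paper concerns the problem

$$\mathrm{val}=\inf\{\|(\Delta A,\Delta b)\|_\Phi:\ (A-\Delta A)x=b-\Delta b,\ \Delta A\text{ has the structure of }A\},\tag{1}$$

where $\|\cdot\|_\Phi$ is any unitarily invariant norm. The Frobenius norm gives the problem of [2]. The spectral norm gives the worst-case quantity $\sup_x\|\Delta Ax-\Delta b\|/\sqrt{1+\|x\|^2}$. The difficulty is that all DFT components share the column $\Delta b$, so the objective couples them. Indeed, the solution of [2] can miss the optimum of (1) by a factor of order $\sqrt N$ (section 5.2).

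The infimum in (1) need not be attained, so our algorithms return *admissible* perturbations, meaning limits of feasible ones. An explicit, arbitrarily small change makes such a perturbation feasible. We prove the following, for real and for complex data.

1. For BC matrices and every unitarily invariant norm, some optimal admissible perturbation is assembled from $N$ weighted TLS solutions. One convex program gives the factor $\sqrt2$ (Theorem 4.1 and Corollary 4.2).
2. In the same generality, the factor $1+\varepsilon$ is reached in polynomial time for each fixed $\varepsilon$ (Theorem 4.3). For Schatten norms with $1\le p<2$, the time is also polynomial in $1/\varepsilon$ (Theorem 4.4).
3. In the spectral norm, the BC and EBC problems are solved to relative accuracy $\varepsilon$ by SVDs and $O(\log(Nn/\varepsilon))$ bisection steps (Theorem 5.1).
4. Unless P = NP, such logarithmic dependence on the accuracy is impossible for every rational Schatten exponent $2<p<\infty$. For deterministic algorithms that can only evaluate the norm, the exponent of $N$ in item 2 has the best possible order (Theorems 6.1 and 6.2).

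For EBC matrices we treat only the spectral norm. The complexity of high-accuracy solution for $1\le p<2$ is left open.

Section 2 collects background and two rounding lemmas, and section 3 studies the transformed problem. Section 4 treats general norms, section 5 the spectral norm, and section 6 the lower bounds.

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $t_+=\max(t,0)$. An unmarked $\|\cdot\|$ is the Euclidean or spectral norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in nonincreasing order. The Frobenius value of (1) is denoted by $v_F$. In upper bounds we use exact arithmetic. We regard SVDs, the scalar problems (6), linear programs, and norm evaluations as polynomial-time primitives.

## 2. Review of TLS, norms, and rounding

### 2.1. Known facts

Let $A$ be $m\times n$ with $m>n$. The closure of the set of pairs $(A,B)$ for which $AX=B$ is solvable is

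$$\{(A,B):\operatorname{rank}(A,B)\le n\}.\tag{2}$$

To see this, take an $m\times n$ matrix $E$ of rank $n$ whose range contains the columns of $(A,B)$. For small $t\ne0$, the matrix $A+tE$ has the same range as $E$. The truncated SVD gives a nearest point of (2), at spectral distance $\sigma_{n+1}(A,B)$ [14].

A unitarily invariant norm is a symmetric gauge function $\Phi$ of the singular values [4]. We apply it to matrices of any size by adding zeros or keeping the $Nn+1$ largest singular values. Except in Theorem 6.2, we normalize $\Phi(1,0,\dots,0)=1$. The norm then lies between the spectral and nuclear norms.

For nonnegative vectors, padded with zeros as needed, $x\prec_wy$ means that for every $k$ the sum of the $k$ largest entries of $x$ is at most that of $y$. Equivalently,

$$\sum_i(x_i-\theta)_+\le\sum_i(y_i-\theta)_+\quad\text{for all }\theta\ge0.$$

This relation is preserved by concatenation and implies $\Phi(x)\le\Phi(y)$ [4].

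We also use trust region duality [19]: for $P\succeq0$ and $s\ge0$,

$$\max_{\|y\|^2\le s}\,(y^*Py+2\operatorname{Re}w^*y)=\inf_{\lambda>\lambda_1(P)}\big(\lambda s+w^*(\lambda I-P)^{-1}w\big).\tag{3}$$

### 2.2. Two rounding lemmas

The first lemma is the rounding method of Shmoys and Tardos [18], in the form we need.

**Lemma 2.1.** *Consider finitely many options $o$, each with an owner, a bin, a size $s_o$, and a cost. Let weights $x_o\ge0$ sum to one over the options of each owner. In polynomial time one can select one option per owner, with total cost at most the $x$-weighted cost, so that each bin $\mathcal B$ receives at most $\lceil\sum_{o\in\mathcal B}x_o\rceil$ options and*

$$\sum_{o\in\mathcal B\text{ selected}}f(s_o)\le\max_{o\in\mathcal B}f(s_o)+\sum_{o\in\mathcal B}x_of(s_o)$$

*for every nondecreasing $f\ge0$.*

*Proof.* In each bin, pour the weights into consecutive slots of capacity one, in order of decreasing size, splitting weights where necessary. This gives a fractional matching of owners to slots that covers every owner. By integrality of bipartite matching, there is an integral one of no greater cost. An option selected in slot $k+1$ is no larger than any option in slot $k$, and slot $k$ is full. Summing over $k$ and bounding the first slot separately gives the inequality. ∎

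The second lemma rests on Bronshtein's theorem [5]: the concave $1$-Lipschitz functions $[1,2]\to[1,2]$ have a uniform $\kappa$-net of size $\exp(O(\kappa^{-1/2}))$. The net depends only on $\kappa$ and is fixed in advance. Below, $C(\delta)$ denotes constants depending only on $\delta$.

**Lemma 2.2.** *For $0<\delta<1$ one can list a set $\mathcal Y$ of $C(\delta)N^{O(1/\sqrt\delta)}$ nonnegative vectors such that every nonincreasing $g\in[0,1]^N$ has some $y\in\mathcal Y$ with*

$$g\prec_wy\prec_w(1+\delta)g+(\delta,0,\dots,0).$$

*Proof.* Let $f$ interpolate the partial sums of $g$ linearly, with $f(0)=0$ and $f$ constant beyond $N$. Put $\tilde f=f+\delta/2$ and $\kappa=\delta/4$. Since $\tilde f$ is positive, nondecreasing, and concave, each function

$$x\mapsto\tilde f(2^kx)/\tilde f(2^k),\qquad 0\le k<\lceil\log_2N\rceil,$$

lies in Bronshtein's class. Record a net element $p_k$ within $\kappa$ of it. Record also the least integer power $m_k$ of $1+\kappa$ with $m_k\ge\tilde f(2^k)$. There are $C(\delta)$ choices for $m_0$ and $O(1/\kappa)$ for each ratio $m_{k+1}/m_k$. The number of records is therefore as claimed.

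A record defines $u(i)=m_k(p_k(i/2^k)+\kappa)$ for $1\le i\le N$, where $k$ is the least index with $i\le2^{k+1}$. For the record of $g$,

$$f\le u\le(1+\kappa)(1+2\kappa)\tilde f\le(1+\delta)f+\delta.$$

Set $u(0)=0$, and let $y$ consist of the increments of the least concave nondecreasing majorant of $u$ on $\{0,\dots,N\}$. The sequence equal to $0$ at $0$ and to $(1+\delta)f+\delta$ elsewhere is one such majorant. Both relations follow. ∎

## 3. Block circulant perturbations and the DFT

### 3.1. The DFT components

With $\omega=e^{-2\pi\mathbf i/N}$, define

$$\hat A_j=\sum_{k=0}^{N-1}\omega^{jk}A_k,\qquad\hat b_j=\frac1{\sqrt N}\sum_{k=0}^{N-1}\omega^{-jk}b_k.$$

Define $G_j$ from $\Delta A$ by the first formula, and $e_j,\hat x_j$ from $\Delta b,x$ by the second. As in [2, section 4], the consistency equation becomes

$$(\hat A_j-G_j)\hat x_j=\hat b_j-e_j,\qquad0\le j<N,$$

and $(\Delta A,\Delta b)$ is unitarily equivalent to $(\operatorname{diag}(G_0,\dots,G_{N-1}),e)$. By (2), the perturbation is admissible exactly when $\operatorname{rank}(\hat A_j-G_j,\hat b_j-e_j)\le n$ for all $j$.

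Real data are characterized by conjugacy of the components $j$ and $N-j$, with indices modulo $N$. When $\mathbb F=\mathbb R$, we make every choice for $0\le j\le N/2$ and conjugate it for the remaining indices. The components $0$ and $N/2$ are handled in real arithmetic.

### 3.2. A single component

For an $m\times n$ matrix $A$ and a vector $b$, let

$$\mathcal R=\{(g,c)\in\mathbb R_+^2:\ \|Az+\zeta b\|\le g\|z\|+c|\zeta|\text{ for some }(z,\zeta)\ne0\}.$$

This set is closed, and increasing a coordinate does not leave it. Put

$$\varphi(g)=\min\{c:(g,c)\in\mathcal R\},\qquad\rho=\varphi(0),\qquad\gamma=\min\{g:\varphi(g)=0\}.$$

The function $\varphi$ is nonincreasing, and $\gamma\le\sigma_n(A)$. For $g<\gamma$, the number $\varphi(g)$ is the value of the bounded errors-in-variables problem of [7].

Given $(g,c)\in\mathcal R$ with witness $(z,\zeta)$, define

$$(G,e)=\frac{Az+\zeta b}{g\|z\|+c|\zeta|}\left(g\frac{z^*}{\|z\|},\ c\frac{\bar\zeta}{|\zeta|}\right),\tag{4}$$

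where a fraction with zero denominator is read as zero. Then $(A-G)z+\zeta(b-e)=0$. Moreover $(G,e)$ has rank at most one, $\|G\|_F\le g$, and $\|e\|\le c$.

Let $M=(A,b)^*(A,b)$. If $M$ is singular, then $\mathcal R=\mathbb R_+^2$ and $\gamma=\rho=0$. Otherwise write $M^{-1}=\left(\begin{smallmatrix}P&w\\w^*&\alpha\end{smallmatrix}\right)$ with $P$ of order $n$. Partition $d=(d_1,d_2)$ accordingly, and set

$$Q(s,t)=\max\{d^*M^{-1}d:\ \|d_1\|^2\le s,\ |d_2|^2\le t\}.$$

**Lemma 3.1.** *Let $M$ be nonsingular. Then $(g,c)\in\mathcal R$ if and only if $Q(g^2,c^2)\ge1$. The function $Q$ is concave, and*

$$\frac{g^2}{\gamma^2}+\frac{c^2}{\rho^2}\le Q(g^2,c^2)\le\Big(\frac g\gamma+\frac c\rho\Big)^2.\tag{5}$$

*With $\mu(\lambda)=\alpha+w^*(\lambda I-P)^{-1}w$, we have*

$$\varphi(g)^2=\sup_{\lambda>\lambda_1(P)}\frac{(1-\lambda g^2)_+}{\mu(\lambda)}.\tag{6}$$

*Proof.* We have $d^*M^{-1}d=\max_{v\ne0}|d^*v|^2/(v^*Mv)$. For $v=(z,\zeta)$, the maximum of $|d^*v|$ over $\|d_1\|\le g$, $|d_2|\le c$ is $g\|z\|+c|\zeta|$. Exchanging the maxima proves the first claim.

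By convexity and a change of phase, we may take $d_2=\sqrt t$ in the definition of $Q$. Then (3) gives $Q(s,t)=\inf_\lambda(\lambda s+\mu(\lambda)t)$, which proves concavity and (6).

By homogeneity, $Q(s,0)=s/\gamma^2$ and $Q(0,t)=t/\rho^2$. The parallelogram law and the triangle inequality for the norm $\sqrt{d^*M^{-1}d}$ now give (5). ∎

The ratio in (6) is quasiconcave. Once $P$ is diagonalized, evaluating $\varphi$ is a one-dimensional problem.

### 3.3. Bordered diagonal matrices

For real vectors $g,c$ of equal length, put

$$W(g,c)=(\operatorname{diag}(g),c),\qquad\nu(g,c)=\|W(g,c)\|_\Phi.$$

We call the pairs $(g_j,c_j)$ the *rows*. Permuting rows or adding zero rows does not change $\nu$.

**Lemma 3.2.**

1. *The function $\nu$ is a norm of $(g,c)$ and is nondecreasing in every $|g_j|$ and $|c_j|$. Also, $\max(\|g\|_\infty,\|c\|)\le\nu(g,c)\le\|g\|_1+\|c\|$.*
2. *If $g$ is constant on an index set $I$, then $\nu$ depends on $c_I$ only through $\|c_I\|$.*
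3. *If $c_I=0$, then $\nu$ is nondecreasing in $g_I\ge0$ with respect to $\prec_w$.*
4. *Suppose $|g_j|\le\delta$ on $I$. Replacing $c_I$ by zero and adding the row $(0,\|c_I\|)$ changes $\nu$ by at most $2\delta$.*

*Proof.* 1. The sign of any entry can be reversed by sign changes of rows and columns. Thus $\nu$ is an absolute norm, and hence monotone. The bounds follow by comparison with the spectral and nuclear norms.

2. Apply the same orthogonal transformation to the rows and the columns indexed by $I$.

3. The entries of $g_I$ are singular values, and the other singular values do not depend on them.

4. Assume $c_I\ne0$ and append a zero row, with coordinate vector $v$. Let $u$ be $c_I/\|c_I\|$ padded with zeros. The reflection $I-(u-v)(u-v)^T$ exchanges $u$ and $v$, so it makes the required change in the last column. It changes the diagonal part by a matrix of rank at most one and norm at most $\sqrt2\,\delta$. ∎

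The error in part 4 depends on neither the size of $I$ nor the norm. This is what makes the coupling manageable.

## 4. STLS in an arbitrary norm for block circulant matrices

### 4.1. Reduction to weighted TLS problems

Let $\mathcal R_j,\varphi_j,\gamma_j,\rho_j$ belong to $(\hat A_j,\hat b_j)$, and write $\varphi(g)=(\varphi_j(g_j))_j$. A *point* is a pair $(g,c)$ with $(g_j,c_j)\in\mathcal R_j$ for all $j$. When $\mathbb F=\mathbb R$, points must also be symmetric: $(g_j,c_j)=(g_{N-j},c_{N-j})$.

**Theorem 4.1.** *Let $A$ be BC, and fix a unitarily invariant norm.*

1. *The value $\mathrm{val}$ is the minimum of $\nu$ over all points. Formula (4) converts any point into an admissible perturbation of norm at most $\nu(g,c)$.*
2. *There are nonzero weights $(\lambda_j,\mu_j)\in\mathbb R^2_+$ and an optimal admissible perturbation whose $j$th component solves*
$$\min\{\lambda_j\|G\|_F^2+\mu_j\|e\|^2:\ \operatorname{rank}(\hat A_j-G,\hat b_j-e)\le n\}.$$
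3. *If $\gamma_j<\sigma_n(\hat A_j)$ for all $j$, the infimum in (1) is attained.*

*Proof.* 1. Given an admissible perturbation, choose $(z_j,\zeta_j)\ne0$ with

$$r_j:=\hat A_jz_j+\zeta_j\hat b_j=G_jz_j+\zeta_je_j.$$

Choose unit vectors $u_j,v_j$ with $r_j=\|r_j\|u_j$ and $z_j=\|z_j\|v_j$. Put $g_j=|u_j^*G_jv_j|$ and $c_j=|u_j^*e_j|$. Then $\|r_j\|\le g_j\|z_j\|+c_j|\zeta_j|$, so $(g,c)$ is a point.

Compress $(\operatorname{diag}(G_j),e)$ by the isometries $\operatorname{diag}(u_j)$ and $\operatorname{diag}(v_0,\dots,v_{N-1},1)$, and remove phases by diagonal unitary scalings. The result is $W(g,c)$. Hence $\nu(g,c)$ is at most the norm of the perturbation.

Conversely, (4) produces an admissible perturbation whose nonzero singular values are those of some $W(g',c')$ with $0\le g'\le g$ and $0\le c'\le c$. Lemma 3.2(1) bounds its norm. The minimum exists because the set of points is closed.

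2. Among the optimal points, choose one minimizing $\|g\|^2+\|c\|^2$. By monotonicity of $\nu$, each $(g_j^2,c_j^2)$ is a minimal element of $\{(s,t):(\sqrt s,\sqrt t)\in\mathcal R_j\}$. This set is upward closed, and it is convex by Lemma 3.1. It therefore has a supporting line at that element with a nonnegative normal $(\lambda_j,\mu_j)$.

Every pair $(G,e)$ satisfying the rank constraint has $(\|G\|_F,\|e\|)\in\mathcal R_j$. Its weighted cost is thus at least $\lambda_jg_j^2+\mu_jc_j^2$, and (4) attains this bound.

3. Minimality gives $g_j\le\gamma_j<\sigma_n(\hat A_j)$. Every witness therefore has $\zeta_j\ne0$, and $\hat x_j=-z_j/\zeta_j$ solves the corrected system. ∎

For the Frobenius norm, $\nu^2=\sum_j(g_j^2+c_j^2)$ and all weights may be taken equal to one. This recovers the decomposition of [2]. In general the reduced problem is nonconvex, but (5) provides a convex approximation.

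**Corollary 4.2.** *Let $\theta$ minimize the convex function $\nu\big((\gamma_j\theta_j)_j,(\rho_j(1-\theta_j))_j\big)$ over $[0,1]^N$, with $\theta_j=\theta_{N-j}$ in the real case. Then the rows $\sqrt2\,(\gamma_j\theta_j,\rho_j(1-\theta_j))$ form a point with $\nu\le\sqrt2\,\mathrm{val}$.*

*Proof.* Components with singular $M$ contribute zero rows. For the others, take an optimal point $(g,c)$ and put $\theta'_j=\min(1,g_j/\gamma_j)$. By (5), $g_j/\gamma_j+c_j/\rho_j\ge1$. Hence $\gamma_j\theta_j'\le g_j$ and $\rho_j(1-\theta_j')\le c_j$, so the convex minimum is at most $\mathrm{val}$. Since $2\theta_j^2+2(1-\theta_j)^2\ge1$, the left inequality in (5) shows that the stated rows form a point. ∎

### 4.2. The algorithm

To reach the factor $1+\varepsilon$, we compute a list of points that serves all norms. Norm-independent lists for vector problems appear in [6, 11], where the general size bound is $N^{O(1/\varepsilon)}$. Combining guessed size profiles with linear programming also follows [6]. Here the singular values depend on all components jointly, and Lemma 3.2 is used to separate them.

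Let $0<\varepsilon\le1$ and $\delta=\varepsilon/35$. Let $\Gamma$ consist of the *levels* $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, down to the first one that is at most $\delta/N$. A level is *high* if it exceeds $\delta$, and *low* otherwise. The number $K$ of high levels depends only on $\delta$. Put $\eta=\delta/K$.

An *option* of owner $j$ is a pair $(j,a)$ with $a\in\Gamma$ and $\varphi_j(a)\le1$. Options are placed in bins as follows.

- All options with low $a$ form the *low bin*. They have size $a$ and cost $\varphi_j(a)^2$.
- For each high $a$, the options with $\varphi_j(a)\le\eta$ form a *light bin*.
- For each high $a$, the remaining options are divided into *heavy bins*, according to the interval $((1+\delta)^{-\ell-1},(1+\delta)^{-\ell}]$ containing $\varphi_j(a)^2$.

Options in light and heavy bins have size $\varphi_j(a)^2$ and cost zero. The number of these bins is bounded in terms of $\delta$ alone.

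A *profile* specifies:

- for each light or heavy bin, a capacity, equal to $0$ or to $\lfloor(1+\delta)^k\rfloor$ with $1\le(1+\delta)^k\le2N$;
- for each light bin, a load bound, which is a multiple of $\eta^2$ in $[0,1+\eta^2]$;
- a vector $y\in\mathcal Y$ from Lemma 2.2.

The *linear program of a profile* minimizes the weighted cost over weights $x_{ja}\ge0$ with $\sum_ax_{ja}=1$. The total weight in each light or heavy bin may not exceed its capacity. The weighted size in each light bin may not exceed its load bound. Finally,

$$\sum_{(j,a):\,a\text{ low}}x_{ja}(a-\theta)_+\le\sum_i(y_i-\theta)_+\qquad(\theta\ge0).\tag{7}$$

It suffices to impose (7) at $0$, at the levels, and at the entries of $y$.

**Algorithm UI-BCTLS.**
*Input:* a BC matrix $A$, a vector $b$, a norm, and $\varepsilon\in(0,1]$.
*Output:* an admissible perturbation.

1. Compute the DFT components, $v_F$, and a Frobenius-optimal point. Start the list with this point. If $v_F=0$, go to step 3.
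2. For each $\beta=2^kv_F/\sqrt N$ with $0\le k\le\lceil\log_2N\rceil$, divide the data by $\beta$. Solve the linear program of every profile. If it is feasible, round its solution by Lemma 2.1 to obtain levels $g'$. Add $(g',\varphi(g'))$, rescaled by $\beta$, to the list.
3. Choose the listed point with the least $\nu$. Apply (4) and the inverse DFT.

If $\mathbb F=\mathbb R$, step 2 is run separately on the indices with $j\equiv N-j$ and on those with $0<j<N/2$. All pairs of results for the same $\beta$ are combined and extended symmetrically.

**Theorem 4.3.** *For every BC system and $\varepsilon\in(0,1]$, the list has at most $C(\varepsilon)N^{O(1/\sqrt\varepsilon)}$ points and does not depend on the norm. For each point $(g^0,c^0)$ it contains a point $(g',c')$ such that*

$$\nu(g',c')\le(1+\varepsilon)\,\nu(g^0,c^0)$$

*in all unitarily invariant norms simultaneously. In particular, the output has norm at most $(1+\varepsilon)\,\mathrm{val}$.*

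*Proof.* Each capacity has $O(\delta^{-1}\log N)$ possible values. A fixed power of $\log N$ is $O(N)$, so there are at most $C(\delta)N$ choices of capacities and load bounds. Lemma 2.2 then gives the size of the list. The case $v_F=0$ is trivial. For $v_F>0$ we prove the inequality in three steps.

(i) *Scale and grid.* Put $W^0=W(g^0,c^0)$ and $\nu^0=\nu(g^0,c^0)$. The Frobenius-optimal point has nuclear norm at most $\sqrt N\,v_F$, so it suffices whenever $\|W^0\|\ge\sqrt N\,v_F$.

Otherwise, since $\|W^0\|\ge v_F/\sqrt N$, some $\beta$ in step 2 satisfies $\beta/2<\|W^0\|\le\beta$. Rescale so that $\beta=1$. Then $\nu^0>1/2$. Round $g^0$ up to $g\in\Gamma^N$ and put $c=\varphi(g)\le c^0$. Since $g_j\le(1+\delta)g_j^0+\delta/N$,

$$\|c\|\le1,\qquad\nu(g,c)\le(1+\delta)\nu^0+\delta.\tag{8}$$

(ii) *The profile of $(g,c)$.* Let $L$ be the set of indices at low levels. For high $a$, let $H_a=\{j:g_j=a\}$ and $r_a=|H_a|$. Suppose first that $\mathbb F=\mathbb C$.

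If a bin contains $r$ of the options $(j,g_j)$, give it a capacity in $[r,(1+\delta)r]$. Round each actual light load up to a multiple of $\eta^2$. Choose $y$ for $g_L$ by Lemma 2.2. The resulting linear program is feasible, with value at most $\|c_L\|^2$.

Let $(g',c')$ be its rounded solution, and use primes for the associated sets and counts. We claim that

$$\begin{gathered}r'_a\le(1+\delta)r_a,\qquad\|c'_{H'_a}\|\le(1+\delta)\|c_{H_a}\|+3\eta,\\ \|c'_{L'}\|\le\|c_L\|,\qquad g'_{L'}\prec_w(1+\delta)g_L+\xi,\end{gathered}\tag{9}$$

where $g_L$ is padded with zeros, $\xi\ge0$, and $\|\xi\|_1\le6\delta$.

The first and third relations are the count and cost bounds of Lemma 2.1. In a heavy bin, the count grows by at most the factor $1+\delta$, and any two sizes differ by at most that factor. In a light bin, the load grows by at most $2\eta^2$. Hence

$$\|c'_{H'_a}\|^2\le(1+\delta)^2\|c_{H_a}\|^2+2\eta^2,$$

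which gives the second relation. Lemma 2.1 with $f(a)=(a-\theta)_+$, together with (7), gives $g'_{L'}\prec_w(\delta,y)$. This is the fourth relation, with $\|\xi\|_1\le2\delta$.

If $\mathbb F=\mathbb R$, the same estimates hold for each of the two index groups and for the mirrored group. The errors add up to at most $6\eta^2$ and $6\delta$, so (9) holds again.

(iii) *Comparison of norms.* Let $Z$ be the value of $\nu$ on the rows

$$(a,\|c_{H_a}\|)\ \text{ for }r_a\ge1,\qquad(0,\|c_L\|),\qquad(d_i,0),$$

where $d$ consists of $g_L$ and $(r_a-1)_+$ copies of each high level $a$. By parts 2 and 4 of Lemma 3.2, $|Z-\nu(g,c)|\le2\delta$. Define $Z'$ and $d'$ from $(g',c')$ in the same way.

Since the counts are integers, (9) gives $r'_a\le r_a$ when $r_a\le1$. When $r_a\ge2$, it gives $r'_a-1\le(1+2\delta)(r_a-1)$. Thus no new high level occurs, and $d'\prec_w(1+2\delta)d+\xi$. Parts 1 and 3 of Lemma 3.2 yield

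$$Z'\le(1+2\delta)Z+3\eta K+6\delta=(1+2\delta)Z+9\delta.$$

Combining this with (8) and $\nu^0>1/2$, we get

$$\nu(g',c')\le(1+2\delta)\big((1+\delta)\nu^0+3\delta\big)+11\delta\le(1+4\delta)\nu^0+15\delta\le(1+34\delta)\nu^0.$$

None of the choices depended on the norm. The last assertion follows from Theorem 4.1. ∎

**Computational complexity of Algorithm UI-BCTLS.** The dimensions $m,n$ enter only through the DFT, $O(N)$ matrix decompositions, and $O(N\varepsilon^{-1}\log^2(N/\varepsilon))$ problems (6). The remaining work consists of $C(\varepsilon)N^{O(1/\sqrt\varepsilon)}$ linear programs, matchings, and norm evaluations, each of size polynomial in $N$ and $1/\varepsilon$. The constant $C(\varepsilon)$ is very large, so for a general norm Corollary 4.2 is the more practical method.

### 4.3. Schatten norms with $p<2$

For these norms the reduced objective is submodular, which gives a much faster method. Recall that $f$ is submodular if

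$$f(g\vee g')+f(g\wedge g')\le f(g)+f(g'),$$

where maxima and minima are taken entrywise. On a product of $N$ chains of length $\ell$, such a function can be minimized with a number of operations and evaluations polynomial in $N\ell$. This is submodular minimization over a ring family [17]; see also [1].

**Theorem 4.4.** *Let $A$ be BC and $1\le p<2$. In the Schatten $p$-norm, the function $g\mapsto\nu(g,\varphi(g))^p$ is submodular on $\mathbb R_+^N$. An admissible perturbation of norm at most $(1+\varepsilon)\,\mathrm{val}$ can be found in time polynomial in $N,m,n$, and $1/\varepsilon$.*

*Proof.* Put $q=p/2$. By a change of variable, $x^q=\kappa_q\int_0^\infty\log(1+x/\lambda)\lambda^{q-1}d\lambda$ for $x\ge0$, with a constant $\kappa_q>0$. Apply this to the eigenvalues of $WW^T=\operatorname{diag}(g_j^2)+cc^T$. The determinant formula for a rank-one update gives

$$\nu(g,\varphi(g))^p=\sum_jg_j^p+\kappa_q\int_0^\infty\log(1+S_\lambda(g))\,\lambda^{q-1}d\lambda,\qquad S_\lambda(g)=\sum_j\frac{\varphi_j(g_j)^2}{g_j^2+\lambda}.$$

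Each summand of $S_\lambda$ is nonincreasing in its variable. Hence $S_\lambda(g)$ and $S_\lambda(g')$ lie between $S_\lambda(g\vee g')$ and $S_\lambda(g\wedge g')$, and the two pairs have the same sum. Concavity of the logarithm makes each integrand submodular. The first sum is separable, so the whole function is submodular.

We have $v_F\le\mathrm{val}\le\sqrt N\,v_F$, and we may assume $v_F>0$. Take the geometric grid with ratio $1+\varepsilon/3$ that starts at $\varepsilon v_F/(3N)$ and stops on reaching $\sqrt N\,v_F$. Rounding an optimal $g$ up to this grid gives

$$\nu\le(1+\varepsilon/3)\,\mathrm{val}+\varepsilon v_F/3.$$

It therefore suffices to minimize over $N$ chains of length $O(\varepsilon^{-1}\log(N/\varepsilon))$. In the real case, the symmetric vectors form a sublattice that is again a product of chains. ∎

## 5. STLS in the spectral norm for BC and EBC systems

### 5.1. The algorithm

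Both structures can be put in one form. For a BC system, let $\hat B_j=\hat b_j$ and $k_j=1$. For an EBC system, take a real orthogonal matrix $V$ with first column $N^{-1/2}(1,\dots,1)^T$, and put

$$\hat A_0=A_0+(N-1)A_1,\qquad\hat A_1=A_0-A_1,\qquad(\hat B_0,\hat B_1)=(b_0,\dots,b_{N-1})V.$$

Here $\hat B_0$ has $k_0=1$ column and $\hat B_1$ has $k_1=N-1$ columns. The matrix $V$ diagonalizes the all-ones matrix, so

$$(V^T\otimes I)A(V\otimes I)=\operatorname{diag}(\hat A_0,I_{N-1}\otimes\hat A_1).$$

In either case $\sum_jk_j=N$, and a structured perturbation is unitarily equivalent to

$$W=\Big(\bigoplus_jI_{k_j}\otimes G_j,\ (\operatorname{vec}C_j)_j\Big).$$

It is admissible exactly when $\operatorname{rank}(\hat A_j-G_j,\hat B_j-C_j)\le n$ for all $j$.

Call $\tau>0$ *regular* if it is not an eigenvalue of any $\hat A_j^*\hat A_j$. For regular $\tau$, let $\ell_j$ be the number of eigenvalues of $\hat A_j^*\hat A_j$ below $\tau$, and define

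$$S_j=\hat B_j^*(\tau I-\hat A_j\hat A_j^*)^{-1}\hat B_j,\qquad h(\tau)=\sum_j\sum_{i>\ell_j}\lambda_i(S_j)_+.$$

If $h(\tau)<1$, let $v_{ji}$ be orthonormal eigenvectors of $S_j$ for the eigenvalues $\lambda_i(S_j)$, and put

$$T_j=\sum_{i>\ell_j}\lambda_i(S_j)_+\,v_{ji}v_{ji}^*+\frac{1-h(\tau)}N\,I.\tag{10}$$

These matrices supply the TLS weights. They play a role similar to that of the scalings in structured singular value theory [16].

**Algorithm SPECTRAL-STLS.**
*Input:* a BC or EBC system with $v_F>0$, and $\varepsilon\in(0,1]$.
*Output:* an admissible perturbation.

1. Compute the components and the SVD of each $\hat A_j$. Set $\tau_-=v_F^2/(Nn+1)$ and choose a regular $\tau_+\in(v_F^2,2v_F^2]$.
2. While $\tau_+>(1+\varepsilon)\tau_-$, choose a regular $\tau$ in the middle third of $[\tau_-,\tau_+]$. Set $\tau_+=\tau$ if $h(\tau)<1$, and $\tau_-=\tau$ otherwise.
3. Form (10) at $\tau_+$. Let $(G_j,C_jT_j^{-1/2})$ be the difference between $(\hat A_j,\hat B_jT_j^{-1/2})$ and its rank-$n$ truncated SVD. Transform back.

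**Theorem 5.1.** *Consider a BC or EBC system in the spectral norm, and let $\tau$ be regular. If $h(\tau)<1$, then step 3, performed at $\tau$, gives an admissible perturbation of norm at most $\sqrt\tau$. If $h(\tau)\ge1$, then $\mathrm{val}\ge\sqrt\tau$. Consequently,*

$$\mathrm{val}^2=\inf\{\tau\text{ regular}:h(\tau)<1\},$$

*and the algorithm reaches $(1+\varepsilon)\,\mathrm{val}$ in $O(\log(Nn/\varepsilon))$ iterations.*

*Proof.* We first show that, for $T\succ0$,

$$\sigma_{n+1}(\hat A_j,\hat B_jT^{-1/2})^2\le\tau\iff S_j-T\text{ has at most }\ell_j\text{ positive eigenvalues}.\tag{11}$$

By congruence, the left side says that

$$(\hat A_j,\hat B_j)^*(\hat A_j,\hat B_j)-\tau\operatorname{diag}(I,T)$$

has at most $n$ positive eigenvalues. Its leading block is nonsingular and has $n-\ell_j$ positive eigenvalues. The Schur complement of that block is $\tau(S_j-T)$. Additivity of inertia proves (11).

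Suppose $h(\tau)<1$. The matrices (10) are positive definite and satisfy the right side of (11). Step 3 therefore gives $\|(G_j,C_jT_j^{-1/2})\|^2\le\tau$. Also $\sum_j\operatorname{tr}T_j=1$. For $y=(\operatorname{vec}Y_j)_j$, the Cauchy–Schwarz inequality yields

$$\begin{aligned}\|W^*y\|^2&=\sum_j\|G_j^*Y_j\|_F^2+\Big|\sum_j\operatorname{tr}C_j^*Y_j\Big|^2\\&\le\sum_j\big(\|G_j^*Y_j\|_F^2+\|T_j^{-1/2}C_j^*Y_j\|_F^2\big)\le\tau\|y\|^2.\end{aligned}$$

Conversely, suppose $\mathrm{val}^2<\tau$, and take an admissible $W$ with $WW^*\prec\tau I$. Then $G_jG_j^*\prec\tau I$, and a Schur complement gives

$$\sum_j\operatorname{tr}\,C_j^*(\tau I-G_jG_j^*)^{-1}C_j<1.$$

Choose $T_j\succ C_j^*(\tau I-G_jG_j^*)^{-1}C_j$ with $\sum_j\operatorname{tr}T_j<1$. Another Schur complement gives $G_jG_j^*+C_jT_j^{-1}C_j^*\preceq\tau I$. By admissibility, the left side of (11) holds for $T_j$. Weyl's inequality then gives $\lambda_{\ell_j+i}(S_j)\le\lambda_i(T_j)$ whenever $\ell_j+i\le k_j$. Summing, we obtain $h(\tau)<1$.

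Finally, $v_F^2/(Nn+1)\le\mathrm{val}^2\le v_F^2$. The algorithm thus maintains $\tau_-\le\mathrm{val}^2\le\tau_+$ and $h(\tau_+)<1$. Each iteration shortens the interval by at least a third. ∎

*Remark.* In the BC case each $S_j$ is a scalar, and $h(\tau)$ costs $O(Nn)$ operations once the SVDs are known. With the usual count for the SVD, the total is

$$O\big(Nmn^2+Nmn\log N+Nn\log(Nn/\varepsilon)\big).$$

Up to the last term, this is the cost of the Frobenius algorithm.

### 5.2. Illustration of Algorithm SPECTRAL-STLS

Take the real BC system with $\hat A_j=(2,0)^T$ and $\hat b_j=(1,1)^T$ for all $j$. It satisfies the gap condition of [2]. Since $\gamma_j=\sqrt2<2$, the infimum in (1) is attained for every norm.

The Frobenius solution has $g_j^2=2-4/\sqrt5$ and $c_j^2=1-1/\sqrt5$. Its spectral norm is

$$\sqrt{2-4/\sqrt5+N(1-1/\sqrt5)}>0.74\sqrt N.$$

On the other hand, $h(\tau)=N\big(1/\tau-1/(4-\tau)\big)_+$ for $\tau<4$, so

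$$\mathrm{val}^2=N+2-\sqrt{N^2+4}<2.$$

Here (10) gives $T_j=1/N$. Each component is solved by TLS with weight $N$ on $\|e_j\|^2$, whereas the Frobenius solution uses weight one.

## 6. Hardness results

### 6.1. Schatten norms with $2<p<\infty$

The exponents $p=2$ and $p=\infty$ allow high accuracy at low cost. The exponents between them behave differently.

**Theorem 6.1.** *Fix a rational $p\in(2,\infty)$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. Given a BC system with rational data and $3\times2$ blocks, and an integer $k$ in unary, it is NP-hard to compute the Schatten $p$-norm value of (1) within $2^{-k}$.*

*Proof.* We reduce from Subset Sum [9]: given positive integers $w_0,\dots,w_{N-1}$ and $B$, does some subset of the $w_j$ sum to $B$? We use the standard quadratic encoding

$$\Psi(x)=\sum_jx_j(w_j-x_j)+\Big(\sum_jx_j-B\Big)^2,\qquad0\le x_j\le w_j.$$

In a yes instance, $\Psi$ vanishes at a vertex of the box. In a no instance, $\Psi\ge1/4$ throughout the box. Indeed, let $D$ be the $\ell_1$ distance from $x$ to a nearest vertex. The first sum is at least $D/2$, and the square is at least $1/4$ if $D<1/2$.

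*Construction.* Let first $\mathbb F=\mathbb C$. Put $q=p/2$, $r=(q-1)/2>0$, and $\Lambda=N+B+\sum_jw_j$. The notation $O^*$ hides polynomial factors in $\Lambda$ that depend only on $p$. Let $\eta$ be the reciprocal of a sufficiently large such polynomial. Define

$$\beta_j=1-r\eta(w_j-2B),\qquad v_j=(0,\sqrt{\eta w_j},-1)^T,\qquad M_j^{-1}=\operatorname{diag}(1,1,\beta_j)-\tfrac12v_jv_j^T.$$

The last matrix is close to $\operatorname{diag}(1,1,\frac12)$, and hence positive definite. Take $(\hat A_j,\hat b_j)=M_j^{1/2}$.

Write $s_j=g_j^2$, $t_j=c_j^2$, and $T=\sum_jt_j$. Put

$$d_j=s_j+t_j-1,\qquad\pi_j=\tfrac12\big(c_j-\sqrt{\eta w_j}\,g_j\big)_+^2.$$

The maximum defining $Q$ is attained with both constraints active, so $Q_j(s_j,t_j)=s_j+\beta_jt_j-\pi_j$. By Lemma 3.1, $(g,c)$ is a point exactly when

$$d_j\ge r\eta(w_j-2B)t_j+\pi_j\quad\text{for all }j.\tag{12}$$

Let $H=W(g,c)W(g,c)^T$. Then $\nu^p=\operatorname{tr}H^q$, and

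$$\operatorname{tr}(H-I)=\sum_jd_j,\qquad\|H-I\|_F^2=\sum_jd_j^2+T^2-\sum_jt_j^2.$$

If $T=O^*(\eta)$ and all $d_j=O^*(\eta^2)$, Taylor's formula gives

$$\nu^p=N+q\Big[\sum_jd_j+r\Big(T^2-\sum_jt_j^2\Big)\Big]+O^*(\eta^3).\tag{13}$$

When $d_j=r\eta(w_j-2B)t_j$ for all $j$, the bracket equals $r\eta^2(\Psi(t/\eta)-B^2)$.

*Yes instances.* Choose $t_j\in\{0,\eta w_j\}$ with $T=\eta B$. Put

$$s_j=1-\beta_jt_j+\tfrac12\eta w_j(\beta_jt_j)^2.$$

Since $g_j\ge1-\beta_jt_j$, the last term is at least $\pi_j$. Thus (12) holds, and (13) gives

$$\mathrm{val}^p\le N-qr\eta^2B^2+O^*(\eta^3).$$

*No instances.* Consider any point with $\nu^p\le N$. Convexity of $x^q$ gives $\operatorname{tr}H\le N$. Hence $\sum_jd_j\le0$ and $s_j\le N$. Summing (12) gives $\sum_j\pi_j\le2r\eta BT$. We also have

$$c_j\le\sqrt{2\pi_j}+\sqrt{\eta w_js_j}.\tag{14}$$

Squaring and summing yields $T\le8r\eta BT+O^*(\eta)$. Therefore $T=O^*(\eta)$ and $\pi_j=O^*(\eta^2)$.

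By (12), each $d_j\ge-O^*(\eta^2)$. Their sum is nonpositive, so $|d_j|=O^*(\eta^2)$. Since $s_j\le1+d_j$, (14) now gives $t_j/\eta\le w_j+O^*(\eta^{1/2})$. Hence $\Psi(t/\eta)\ge1/4-O^*(\eta^{1/2})$. By (12) and (13),

$$\nu^p\ge N-qr\eta^2(B^2-\tfrac14)-O^*(\eta^{5/2}).$$

This bound holds trivially for points with $\nu^p>N$.

For our choice of $\eta$, the two bounds on $\mathrm{val}^p$ differ by at least $qr\eta^2/12$. Their $p$th roots differ by at least $qr\eta^2/(12pN)$. The value $\mathrm{val}$ is the distance from $(A,b)$ to a fixed set, so it is $1$-Lipschitz in the data. We may therefore round the blocks of $A$ and $b$ to rationals with polynomially many bits and keep half of the gap.

For $\mathbb F=\mathbb R$, list each $w_j$ twice and replace $B$ by $2B$. Place the two copies in conjugate components, and add a zero component at index $0$. The data are then real, and the extra component contributes a zero row. Points are now symmetric, and a nearest vertex to a symmetric $x$ can be chosen symmetric. The same argument therefore decides the original instance. ∎

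### 6.2. General norms

The last result shows that the order $\varepsilon^{-1/2}$ of the exponent in Theorem 4.3 cannot be lowered when the norm is a black box.

**Theorem 6.2.** *Let $0<\varepsilon\le2^{-12}$, and let $N$ be sufficiently large in terms of $\varepsilon$. There is a real BC system with $2\times1$ blocks with the following property, over either field. Suppose a deterministic algorithm accesses the norm only by evaluating it, and returns an admissible perturbation of norm at most $(1+\varepsilon)\,\mathrm{val}$ for every unitarily invariant norm. Then for some norm it makes at least $N^{1/(1024\sqrt\varepsilon)}-1$ evaluations.*

*Proof.* Let $R=\lfloor(N-1)/2\rfloor$. For $1\le i\le R$, let the components $i$ and $N-i$ equal $i^{-1/2}I_2$, and let the others be zero. Then $v_F^2=2\sum_{i\le R}1/i$.

Take a nonincreasing sequence with $0\le g_i\le i^{-1/2}$, put $c_i^2=1/i-g_i^2$, and extend symmetrically. This is a point whose singular value vector $y$ has $\|y\|=v_F$. Each $g_i$ occurs twice, so interlacing for a rank-one update gives $y_{2i}=g_i$.

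Let $J$ be the largest power of two not exceeding $1/(64\sqrt\varepsilon)$, and put $D=\lfloor\log_2R\rfloor-\log_2J$. For large $N$ we have $v_F^2\le2D$ and $D\ge\ln N$.

For each of the $D$ integers $k$ with $\log_2J\le k<\lfloor\log_2R\rfloor$, split the indices in $(2^k,2^{k+1}]$ into $J$ equal consecutive parts. On part $l\in\{0,\dots,J-1\}$, put

$$g_i=2^{-(k+1)/2}\Big(1-\frac{l+\chi_{kl}}{4J}\Big),\qquad\chi_{kl}\in\{0,1\}.$$

Put $g_i=i^{-1/2}$ for $i\le J$, and $g_i=0$ after the last part. These sequences have the required properties, because $3/4>2^{-1/2}$.

Each differing bit contributes $1/(32J^3)$ to the squared distance between two sequences. By Hoeffding's inequality, a Hamming ball of radius $JD/4$ contains at most a fraction $e^{-JD/8}$ of all words $\chi$. A greedy choice therefore gives at least

$$e^{JD/8}\ge N^{1/(1024\sqrt\varepsilon)}$$

words at mutual distance at least $JD/4$. The corresponding unit vectors $y/v_F$ are at mutual distance at least $1/(16J)\ge4\sqrt\varepsilon$. Hence the cones

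$$\mathcal K_y=\big\{x\ne0:\ \big\|x/\|x\|-y/v_F\big\|<2\sqrt\varepsilon\big\}$$

are disjoint.

Let $\Phi_y$ be the gauge whose unit ball is the convex hull of the Euclidean ball and the signed permutations of $(1+2\varepsilon)y/v_F$. In this norm, $\mathrm{val}\le v_F/(1+2\varepsilon)$.

If $x\notin\mathcal K_y$ is a nonnegative nonincreasing unit vector, then $x^Ty/v_F\le1-2\varepsilon$. By the rearrangement inequality, the functional $z\mapsto x^Tz$ is at most one on the unit ball of $\Phi_y$. Hence $\Phi_y(x)=1$. So the new norm agrees with the Frobenius norm on every matrix whose singular value vector lies outside $\mathcal K_y$.

Run the algorithm with the Frobenius norm. If it makes fewer evaluations than stated, some $\mathcal K_y$ contains the singular values of neither a query nor the output. The run with $\Phi_y$ is then identical. Its output has norm at least $v_F>(1+\varepsilon)\,\mathrm{val}$, a contradiction. ∎
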